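# No Feature Transformation Makes a Prototype Classifier Match Linear Evaluation: A Tight Exponential Bound on the Number of Shots

Claude

*Autonomous unpublished manuscript*

## Abstract

A prototype classifier compares a query with class averages, so it needs no training when new classes arrive. Hou and Sato found that, after a suitable feature transformation, it performs as well on benchmarks as a linear classifier trained on the new classes. We ask whether some transformation always achieves this, and we prove that the answer is no, even if the transformation is nonlinear and is chosen with full knowledge of the task distribution. First, there are tasks separable with a fixed margin on which the Euclidean prototype classifier stays near chance for every transformation and every number of shots. We then consider every rule that sums similarities over the support set and adds an intercept. For classes separable with margin $\gamma$, the worst-case number of shots needed by the best such rule is $\exp(\Theta(1/\gamma^2))$, whereas a trained linear classifier needs $O(1/\gamma^2)$. The lower bound makes no assumption on the similarity function and allows an oracle to choose the intercept. A histogram on random hyperplane cells attains the upper bound.

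## 1 Introduction

There are two standard ways to use a feature extractor on new classes. *Linear evaluation* trains a linear classifier on the support set [4]. A *prototype classifier* averages the support features of each class and returns the nearest average [1]. Matching networks [2] likewise add up similarities between the query and the support examples.

Averaging is attractive because it needs no optimization at test time. Hou and Sato [6] asked how it can be made as accurate as linear evaluation. They bounded its risk in terms of the variance of the feature norm and the ratio of within-class to between-class variance. They then closed the empirical gap with a linear map fitted on the base classes, followed by $L_2$-normalization. Metric-based meta-learning rests on the same hope: that a good enough transformation, chosen in advance, can replace training on the new classes.

Existing theory leaves this hope undecided for two reasons. (1) A risk bound says when a given transformation works, but not whether a good one exists. (2) A failure example for a given embedding might be repaired by another embedding. We therefore need a lower bound that holds for all transformations at once.

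We make three contributions.

1. We show that, on suitable separable tasks, no transformation and no number of shots makes the Euclidean prototype classifier much better than chance (Theorem 1).
2. Our main result is that changing the similarity function and the intercept does not remove the gap. Every such rule stays near chance up to $\exp(c/\gamma^2)$ shots, on tasks that are exactly separable with margin $\gamma$ (Theorem 2).
3. We show that $\exp(C/\gamma^2)$ shots suffice, so the order of the exponent is exact (Theorem 3).

## 2 Related Work

We review risk bounds for prototypes, rules that average similarities, and lower bounds that cover all embeddings.

**Risk bounds for prototype classifiers.** Cao et al. [5] treated Gaussian classes with a common covariance, and Hou and Sato [6] dropped this assumption. Galanti et al. [7] related the risk to neural collapse, and Luthra et al. [8] to the variance along the direction joining the class means. Luthra et al. [9] showed that the centroid direction and the least-squares probe coincide when features are whitened on the distribution of the task itself. These results give sufficient conditions for success. Mattos and Silva [10] described a failure of inner-product prototypes for a given embedding.

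**Averaging similarities.** Classification by average similarity appears in the theory of Balcan, Blum and Srebro [11]. Van Rooyen, Menon and Williamson [12] studied it as the kernel mean classifier. Theorem 2 applies to this rule with any kernel or similarity function.

**Lower bounds for all embeddings.** Ben-David, Eiron and Simon [13] showed that most concept classes have no large-margin embedding. Daniely, Linial and Shalev-Shwartz [14] bounded the approximation ratio of kernel methods in the agnostic setting. Neither obstruction applies to classes already separable with a margin.

The closest result is by Dagan and Feldman [15]. They proved a lower bound of $\exp(\gamma^{-2/5+o(1)})$ for learning large-margin halfspaces with non-adaptive statistical queries. Their oracle may perturb each average adversarially, whereas a prototype classifier computes exact sample averages of possibly unbounded functions. Our noise must therefore come from the classes themselves, and our exponent is $2$. Our use of two groups of hidden coordinates resembles their two-block construction, but we do not use moment matching.

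## 3 Theoretical Analysis of Prototype Classifiers under Arbitrary Feature Transformations

We first set up the problem. We then treat the Euclidean rule, state the general bounds, and list the methods they cover.

### 3.1 Problem Setting

We identify an example with its feature vector, a unit vector in $\mathbb R^d$. A *task* is a pair $(\mathcal D_+,\mathcal D_-)$ of class-conditional distributions, drawn from a task distribution $\mathcal T$. We call $\mathcal T$ a *population* if the two classes are independent draws from one distribution over classes, as in [5–7].

The support set $S_y$ consists of $K$ independent draws from $\mathcal D_y$. A query has a uniform label $y\in\{\pm1\}$ and a feature vector $x\sim\mathcal D_y$. The risk $\mathrm R$ is the error probability over the task, the support sets and the query. Ties are assigned to $+1$.

The *margin error* is
$$\mathrm{err}_\gamma(\mathcal T)=\mathbb E_{\text{task}}\ \inf_{\|w\|=1}\Pr\big[y\langle w,x\rangle<\gamma\big].$$
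Linear evaluation by ramp-loss minimization satisfies the standard bound [16]
$$\mathrm R\le \mathrm{err}_\gamma(\mathcal T)+\frac{C}{\gamma\sqrt K}.\tag{1}$$
When $\mathrm{err}_\gamma=0$, the hard-margin SVM is such a minimizer.

A *transformation* is any map $\psi$ from feature vectors to a Hilbert space. It may depend on $\mathcal T$ and $K$, but it is fixed before the task is drawn. The prototypes are $p_y=\frac1K\sum_{s\in S_y}\psi(s)$, and the prototype classifier predicts
$$\operatorname{sign}\big(2\langle\psi(x),p_+-p_-\rangle+\|p_-\|^2-\|p_+\|^2\big).\tag{2}$$

### 3.2 Can a Feature Transformation Always Repair the Prototype Classifier?

Normalizing the features does not equalize the norms of the prototypes. The next theorem shows that the last two terms of (2) can defeat every transformation.

**Theorem 1.** *There is an absolute constant $c>0$ such that the following holds for every $\varepsilon\in(0,1/2)$ and $\gamma=c\varepsilon^3$. There is a task distribution with $\mathrm{err}_\gamma=0$, and also a population with $\mathrm{err}_\gamma\le\varepsilon$, on which the classifier (2) has $\mathrm R\ge\frac12-\varepsilon$ for every $\psi$ and every $K\ge1$.*

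The proof is in Appendix A.2.

### 3.3 Relating the Margin to the Number of Shots

Theorem 1 suggests replacing the norm terms by a better intercept. We allow this, and we also allow any similarity function. An *additive classifier* predicts
$$\operatorname{sign}\Big(b+\sum_{s\in S_+}g_+(x,s)+\sum_{s\in S_-}g_-(x,s)\Big).\tag{3}$$
Here $g_\pm$ are arbitrary real functions. Like $\psi$, they may depend on $\mathcal T$ and $K$. The intercept $b$ may depend in any way on the support sets and on the true class distributions, but not on the query. A *rescaled* additive classifier also multiplies the two sums by numbers $a_+,a_-$, chosen with the same freedom as $b$.

**Theorem 2.** *For every $\varepsilon\in(0,1/2)$ there are $c,\gamma_0>0$ such that the following hold for all $\gamma\le\gamma_0$.*

*(a) There is a task distribution with $\mathrm{err}_\gamma=0$ on which every additive classifier satisfies*
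$$\mathrm R\ge\tfrac12-\varepsilon\qquad\text{for all }K\le\exp(c/\gamma^2).$$

*(b) There is a population with $\mathrm{err}_\gamma\le\varepsilon$ on which the same bound holds for every rescaled additive classifier.*

**Remark.** Each class consists of a core, which fixes a few hidden coordinates of a cube of dimension $d\asymp\gamma^{-2}$, and a small minority of random subclasses at many scales. A similarity function can be made insensitive to the subclasses at one scale. We show that it cannot ignore all scales and still respond to the core, unless it relies on events of probability $e^{-\Omega(d)}$. The minority is not label noise: in (a), it lies on the correct side of the separator with the full margin.

The theorem has three further properties.

1. It assumes no boundedness, smoothness, symmetry or positive definiteness of $g_\pm$. It therefore holds after unlimited meta-training.
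2. The pooled feature distribution is uniform on $\{\pm d^{-1/2}\}^d$. The features are already centered and isotropic, and the variance of their norm is zero.
3. The order of the exponent cannot be improved, as the next theorem shows.

**Theorem 3.** *Let $\gamma,\varepsilon\in(0,1)$ and $m=\lceil5\gamma^{-2}\log(2/\varepsilon)\rceil$. For every task distribution, in any dimension, there is a unit-norm transformation $\psi$ such that the rule $\operatorname{sign}\langle\psi(x),p_+-p_-\rangle$ has $\mathrm R\le\mathrm{err}_\gamma+\varepsilon$ for all $K\ge2^{m+1}/\varepsilon^2$.*

Theorem 3 combines two standard tools, hyperplane hashing [17] and the histogram rule. Together with Theorem 2(a), it gives the following.

**Corollary.** *Fix $\varepsilon\in(0,1/2)$. Let $K^*(\gamma)$ be the least $K$ such that every task distribution with $\mathrm{err}_\gamma=0$ admits an additive classifier with $\mathrm R\le\varepsilon$. Then $K^*(\gamma)=\exp(\Theta(1/\gamma^2))$ as $\gamma\to0$.*

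By (1), linear evaluation needs only $O(1/\gamma^2)$ shots. The proofs are in Appendices A.3–A.6, and Appendix A.7 treats $N$-way classification.

### 3.4 Methods Covered by the Lower Bound

The following methods have the form (3).

- Prototype classifiers after centering or $L_2$-normalization [3], after LDA or EST fitted on base classes [5, 6], or after any meta-learned network [1].
- Kernel mean rules [12], and matching networks [2] whose embeddings do not depend on the support set.
- One softmax attention head over the support set, with arbitrary logits $k(x,s,y)$, scalar values $v(s,y)$ and a residual term $\beta(x)$. Clearing the denominator gives $g_y=e^{k}(v+\beta)$.

The cosine classifier with normalized prototypes is a rescaled additive classifier, so Theorem 2(b) covers it.

A transformation fitted to the new task is not covered, and this distinction matters. In our construction for Theorem 2(a), the label is exactly a linear function of the features. After centering and whitening on the task's own distribution, the few-shot bound of [9] therefore gives the rule (2) risk at most $d/K$. Thus a linear map fitted to the task can save exponentially many shots over every nonlinear map fitted in advance.

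## 4 Conclusion

We determined the worst-case cost of replacing linear evaluation by averaging. For the Euclidean prototype classifier, no number of shots suffices. For the best additive classifier, the number of shots is $\exp(\Theta(1/\gamma^2))$. The agreement observed in [6] must therefore come from properties of the benchmark features beyond linear separability.

One limitation is that our distributions are constructed, and we make no empirical claim about natural images. Another is that our proof gives a very small constant $c(\varepsilon)$ in Theorem 2. We have not determined the dependence on $\varepsilon$.

**Broader impact.** In our construction, small and correctly labeled subgroups determine the predictions for the rest of a class. This is a reason to compare a prototype classifier with a trained one when classes are heterogeneous.

## A Appendix

### A.1 Existing Results Used in the Proofs

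Let $U$ be uniform on $\Omega=\{\pm1\}^d$. Norms of functions are taken under $U$, and $\mu f$ denotes $\int f\,d\mu$. Let $B_\rho(w)$ be the product distribution on $\Omega$ with mean $\rho w$, and put $T_\rho f(w)=B_\rho(w)f$.

The concentration function is $Q(Z,\lambda)=\sup_\theta\Pr[|Z-\theta|\le\lambda]$. Adding an independent variable to $Z$ does not increase it. The function $\operatorname{sgn}$ takes values in $\{-1,0,1\}$. Constants $C$ are absolute unless they have subscripts.

**(F1) Bonami's inequality [18].** If $1\le q\le p$ and $\rho^2(p-1)\le q-1$, then $\|T_\rho f\|_p\le\|f\|_q$.

**(F2) Level-one inequality [19].** If $\varphi\ge0$ and $U\varphi=1$, then $\sum_i\hat\varphi(i)^2\le2U(\varphi\log\varphi)$, where $\hat\varphi(i)=U(x_i\varphi)$.

**(F3) Esseen's inequality [20].** For i.i.d. $\xi_1,\dots,\xi_n$ with median $\mu$, and $\lambda>0$,
$$Q\Big(\sum_l\xi_l,\lambda\Big)\le C\lambda\big(n\,\mathbb E\min\{(\xi_1-\mu)^2,\lambda^2\}\big)^{-1/2}.$$
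The usual form has $\xi_1-\xi_2$ in place of $\xi_1-\mu$. Ours follows from $\Pr[|\xi_1-\xi_2|\ge u]\ge\frac12\Pr[|\xi_1-\mu|\ge u]$.

**(F4) Sign patterns [21, Chapter 3].** The signs of the maximal minors of a real matrix of full column rank determine the set of sign vectors in its column space. Hence, for any matrix, the signs of all minors determine this set.

### A.2 Derivation Details of Theorem 1

Set $\eta=\varepsilon/4$, $n=\lceil32/\varepsilon\rceil$, $m=\lceil(208n/\varepsilon^2)^2\rceil$ and $d=\lceil4(m+n)^2/\varepsilon\rceil$. To draw a class, draw *light* atoms $a_1,\dots,a_m$ and *heavy* atoms $z_1,\dots,z_n$ independently and uniformly from the standard basis of $\mathbb R^d$. Draw $\pi$ uniformly from the probability simplex, and put
$$\mathcal D=\frac{1-\eta}{m}\sum_i\delta_{a_i}+\eta\sum_j\pi_j\delta_{z_j}.$$
Two independent classes have disjoint supports except with probability at most $\varepsilon/4$. In that case the normalized difference of their support indicators has margin at least $(2m+2n)^{-1/2}\ge c\varepsilon^3$.

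We show that $\mathrm R\ge\frac12-\frac{3\varepsilon}4$ on this population. Conditioning on disjoint supports then gives the separable task distribution.

**Replacing the query's atom.** With probability $1-\eta$ the query is a light atom of its class, say $x=a_1$. Condition on this. In its support set, let $L_0$ count the draws of atom $a_1$ and $L_j$ the draws of atom $z_j$.

Replace the $L_0$ draws of $a_1$ by copies of a fresh uniform basis vector $x'$. The query and support sets are now jointly independent of the label, so the error probability is $1/2$. Let $\Phi,\Phi'$ be the squared distances from $\psi(x)$ to its own prototype before and after the replacement. Let $\theta$ be the squared distance to the other prototype. The prediction changes only if $\Phi\ne\Phi'$ and $|\Phi'-\theta|\le|\Phi-\Phi'|$.

Let $o$ and $D$ be the centroid and diameter of the $n+2$ points $\psi(x),\psi(x'),\psi(z_1),\dots,\psi(z_n)$. Let $W=\frac1K\sum(\psi(s)-o)$, summed over the draws of $a_2,\dots,a_m$. Let $H$ be the maximum minus the minimum of $\langle W,\cdot\rangle$ over the $n+2$ points.

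Before and after the replacement, the prototype minus $\psi(x)$ has the form $W+v$ with $\|v\|\le D$. Expanding $\|W+v\|^2$ gives
$$|\Phi-\Phi'|\le 2(H+D^2)L_0/K.$$
We may assume $D>0$ and $L_0\ge1$. The $n+2$ points are exchangeable, $D$ and $H$ are symmetric functions of them, and four points suffice to attain both. So, except with probability $8/n$, both are attained by pairs of heavy atoms.

**Anti-concentration.** Choose a heavy pair $(j,j')$ attaining $H$ if $H\ge2D^2$, and attaining $D$ otherwise. After integrating out $\pi$, the heavy counts are uniform over the compositions of their total. Hence, given all atoms, all other counts and $L=L_j+L_{j'}$, the count $L_j$ is uniform on $\{0,\dots,L\}$.

- If $H\ge2D^2$, then $\Phi'$ is monotone in $L_j$ with steps of size at least $H/K$, while $|\Phi-\Phi'|\le3HL_0/K$. At most $6L_0+1$ values of $L_j$ allow a change.
- Otherwise $\Phi'$ is quadratic in $L_j$ with leading coefficient $D^2/K^2$, while $|\Phi-\Phi'|\le6D^2L_0/K$. The values allowing a change lie in at most two intervals of total length at most $2\sqrt{12L_0K}$.

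In both cases there are at most $9\sqrt{L_0K}$ such values. By exchangeability, we may take $L=L_1+L_2$ when averaging. Given $\pi$, this is binomial with parameter $p=\eta(\pi_1+\pi_2)$, so $\mathbb E[(L+1)^{-2}\mid\pi]\le2/(Kp)^2$. Also $\mathbb E[L_0\mid\pi]\le K/m$ and $\mathbb E(\pi_1+\pi_2)^{-1}=n-1$. Cauchy–Schwarz gives
$$\mathbb E\frac{9\sqrt{L_0K}}{L+1}\le\frac{13n}{\eta\sqrt m}\le\frac\varepsilon4.$$
Thus $\mathrm R\ge\frac12-\eta-\frac8n-\frac\varepsilon4\ge\frac12-\frac{3\varepsilon}4$. ∎

### A.3 Lemmas for Theorem 2

From here through A.5, a point $x\in\Omega$ represents the feature vector $x/\sqrt d$. The derivation has three parts.

1. We define a seminorm $A(f)$. It bounds the response of $f$ to the core from above, and its response to the minority from below.
2. We deduce that threshold tests on sample sums cannot detect the core.
3. We use several queries at once to eliminate the intercept.

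Fix a small $\kappa>0$, and let $d$ be large. Let $J$ be the largest integer with $4^J\le\kappa^2d$, and put $\rho_j=2^{j-J}$ for $0\le j\le J$. For $f:\Omega\to\mathbb R$ define
$$F_j=T_{\rho_j}(f-Uf),\qquad A(f)=\max_{0\le j\le J}32^{-j}\|F_j\|_1.$$
Call $f$ *resolved* if $0<\|f\|_\infty\le e^{4^J}A(f)$.

**Lemma 1.** *If $a>0$ and $a\ge\max\{A(f),e^{-4^J}\|f\|_\infty\}$, then*
$$U|F_j/a|^{1+2^{-j}}\le\exp(90\cdot2^j)\qquad(0\le j\le J).$$

*Proof.* Scale so that $a=1$, and let $Y_j=\max\{0,\log U|F_j|^{1+2^{-j}}\}$. Since $\|F_J\|_1\le32^J$ and $\|F_J\|_\infty\le2e^{4^J}$, we have $Y_J\le4J+1+2^J\le4\cdot2^J$.

For $j\ge1$ put $\beta=2^{-j}$. Apply (F1) to $F_{j-1}=T_{1/2}F_j$, and then Cauchy–Schwarz:
$$U|F_{j-1}|^{1+2\beta}\le\big(U|F_j|^{1+\beta/2}\big)^{\frac{1+2\beta}{1+\beta/2}}\le\big(32^je^{Y_j}\big)^{(1+2\beta)/2}.$$
So $y_j=2^{-j}Y_j$ satisfies $y_{j-1}\le(1+2^{1-j})(y_j+4j2^{-j})$. Since $\prod_{j\ge1}(1+2^{1-j})\le e^2$ and $\sum_{j\ge1}4j2^{-j}=8$, every $y_j$ is at most $12e^2<90$. ∎

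A *random restriction* $R$ of size $h$ chooses $h$ distinct coordinates uniformly and assigns them independent uniform signs. Let $x^R$ be $x$ with these coordinates overwritten, and put $f^R(x)=f(x^R)$. Let $\mu^R$ be the law of $x^R$ for $x\sim\mu$. Note that $\mathbb EU^R=U$.

**Lemma 2.** *Let $R$ be a random restriction of size at most $h$, where $h\kappa^2\le1$ and $d\ge2h$.*

*(i) $\mathbb E|U^Rf-Uf|\le C_h\kappa\max\{A(f),e^{-4^J}\|f\|_\infty\}$.*

*(ii) If $0<2^h\|f\|_\infty\le e^{4^J}A(f)$, then with probability at least $1-C_h\kappa$ we have $A(f^R)\ge2^{-h}A(f)$, and hence $f^R$ is resolved.*

*Proof.* (i) Use the Fourier expansion, the orthogonality of the random signs, and $1/d\le\kappa^2\rho_0^2$:
$$\mathbb E(U^Rf-Uf)^2\le\sum_{I\ne\emptyset}\hat f(I)^2(h/d)^{|I|}\le h\kappa^2\|F_0\|_2^2.$$
Now apply Lemma 1 with $j=0$.

(ii) First let $R$ set one coordinate $i$ to $\sigma$. Choose $j$ attaining $A(f)$, and put $\rho=\rho_j$, $M=\|F_j\|_1\ge A(f)$ and $\varphi=|F_j|/M$. By Jensen's inequality and Lemma 1,
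$$U(\varphi\log\varphi)\le2^j\log U\varphi^{1+2^{-j}}\le90\cdot4^j.$$
So (F2) gives $\mathbb E_i|\hat\varphi(i)|/\rho\le\sqrt{180}\,2^J/\sqrt d\le14\kappa$. By multilinearity,
$$T_\rho(f^R-Uf)=\frac{\rho^{-1}+1}{2}\,F_j\big|_{w_i=\sigma}-\frac{\rho^{-1}-1}{2}\,F_j\big|_{w_i=-\sigma}.$$
The two restricted functions have $L^1$ norms $M(1\pm\sigma\hat\varphi(i))$. By the triangle inequality, the left side has norm at least $M(1+\sigma\hat\varphi(i)/\rho)$. Therefore
$$\|T_\rho(f^R-Uf^R)\|_1\ge M-M|\hat\varphi(i)|/\rho-|U^Rf-Uf|.$$
By (i), the two subtracted terms have total expectation at most $C\kappa M$. Markov's inequality gives $A(f^R)\ge A(f)/2$ with probability $1-C\kappa$.

For larger restrictions, reveal one coordinate at a time. The function remains resolved after each successful step. Choosing among the unused coordinates at most doubles the failure probability. ∎

We now define the minority as a random probability measure $\nu$. Let $m=\lceil\kappa^{-1/2}\rceil$ and $I_j=300\cdot4^j$. Let $\pi_j\propto2^{-j}$ be probability weights on $\{0,\dots,J\}$, so that $\pi_j\ge2^{-j-1}$. With independent centers $w_{jil}\sim U$, put
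$$\nu=\sum_{j=0}^J\sum_{i=1}^{I_j}\frac{\pi_j}{I_j\,m2^i}\sum_{l=1}^{m2^i}B_{\rho_j}(w_{jil}).\tag{4}$$
Then $\mathbb E\nu=U$.

**Lemma 3.** *If $f$ is resolved, then $Q\big(\nu f,\,10^{-6}A(f)/m\big)\le C/\sqrt m$.*

*Proof.* Scale so that $A(f)=1$, and choose $j$ with $\|F_j\|_1=32^j$. Let $G=|F_j-\mu|$, where $\mu$ is a median of $F_j$, and let $p=1+2^{-j}$. Since $UF_j=0$, we have $UG\ge32^j/2$. Since $|\mu|\le2\|F_j\|_1$, Lemma 1 gives $\|G\|_p\le3e^{90\cdot2^j}$.

Let $G^*$ be the nonincreasing rearrangement of $G$ on $(0,1)$. By Hölder's inequality,
$$\int_0^{2^{-I_j}}G^*\le3e^{90\cdot2^j}\,2^{-150\cdot2^j}\le\tfrac14.$$
Hence $\sum_{i=1}^{I_j}2^{-i}G^*(2^{-i})\ge32^j/4$. So for some $i$, the number $\lambda=G^*(2^{-i})$ satisfies
$$\lambda\ge\frac{2^i32^j}{4I_j},\qquad U(G\ge\lambda)\ge2^{-i}.$$
By (F3), $Q\big(\sum_{l\le m2^i}F_j(w_{jil}),\lambda\big)\le C/\sqrt m$. In $\nu f$ this sum has coefficient $\pi_j/(I_jm2^i)$, and
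$$\frac{\pi_j\lambda}{I_jm2^i}\ge\frac{16^j}{8I_j^2m}\ge\frac{10^{-6}}m.$$
All other terms of $\nu f$ are independent of this sum. ∎

### A.4 Sample Sums Cannot Detect the Core

Let $R,R'$ be random restrictions of sizes at most $h$. They may depend on each other, but they are independent of $\nu$. Given $(R,R',\nu)$, let $S$ and $S^0$ consist of $K$ independent draws from
$$(1-\eta)U^R+\eta\nu^{R'}\qquad\text{and}\qquad(1-\eta)U+\eta\nu^{R'},$$
respectively. We call $S^0$ the *null version* of $S$.

For fixed $g_1,\dots,g_r:\Omega\to\mathbb R$ and $\theta\in\mathbb R^r$, consider the vector
$$\Big(\operatorname{sgn}\Big(\sum_{s\in S}g_l(s)-\theta_l\Big)\Big)_{l\le r}$$
and the same vector for $S^0$. Let $\Delta(R,R')$ be the supremum over $\theta$ of the total variation distance between their laws given $(R,R')$. These laws include the randomness of $\nu$.

**Proposition 1.** *For all $h,r\ge1$ and $\delta\in(0,1)$ there are $\eta\in(0,\delta)$ and $\kappa,c,d_0>0$ such that $\mathbb E\Delta\le\delta$ for all $d\ge d_0$, all $K\le e^{cd}$ and all $g_1,\dots,g_r$.*

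*Proof.* We choose $\eta$ small, then $\kappa$ small, then $d_0$ large. Put $c=\kappa^2/(8r+8)$. Let $V$ be a power of two in $[Kd,2Kd)$. Since $4^J>\kappa^2d/4$, for large $d$ we have
$$2^h\le V\le2^d,\qquad KV^r\le e^{4^J}.\tag{5}$$

**Step 1: a coupling.** For each $l$, sort $\Omega$ by $g_l$ and cut it into $V$ consecutive *bins* of equal size. The common refinement has at most $V^r$ *cells*.

Given $(R,R',\nu)$, draw $K$ independent pairs $(s_k,s_k^0)$. With probability $\eta$ the pair is a minority pair, with $s_k=s_k^0\sim\nu^{R'}$. Otherwise it is a core pair, with $s_k\sim U^R$, $s_k^0\sim U$, and their cells maximally coupled. A core pair is *mismatched* if the cells differ.

For a cell $E$ we have $A(1_E)\le2U(E)$. Lemma 2(i) gives $\mathbb E|U^R(E)-U(E)|\le C_h\kappa(U(E)+e^{-4^J})$. Summing over cells and using (5), every $\chi:\Omega\to[0,1]$ that is constant on cells satisfies
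$$\mathbb E\big[(\chi(s_k)+\chi(s_k^0))1_{\text{mismatch}}\big]\le C_h\kappa\,(U\chi+1/K).\tag{6}$$

Fix one function $g=g_l$. Shifting $\theta_l$ if necessary, assume that $g$ has median zero under $U$. Put $X=\sum_kg(s_k)$ and $X^0=\sum_kg(s_k^0)$. Define
$$\Lambda=\eta^{-2/3},\qquad B=\min\{u\ge0:U(|g|>u)\le\Lambda/K\}.$$
Let $f$ be $g$ clipped to $[-B,B]$, and put
$$A=A(f),\qquad v=(K\,Uf^2)^{1/2},\qquad\lambda=\kappa^{3/4}KA+\kappa^{1/4}v.$$
If $B>0$, then $U(|g|\ge B)\ge\Lambda/K$, so $B\le\eta^{1/3}v$. If $B=0$, then $f=0$ and $\lambda=0$.

**Step 2: mismatches contribute little.** Let $\mathcal E$ be the event that some mismatched pair contains a point with $|g|>B$. The bins meeting $\{|g|>B\}$ have mass at most $\Lambda/K+2/V$. So (6) gives
$$\Pr[\mathcal E]\le C_h\kappa\Lambda.\tag{7}$$
Let $W=\sum_{k\text{ mismatched}}(f(s_k)-f(s_k^0))$. We claim that
$$\Pr[|W|>\lambda]\le C_h\kappa^{1/4}.\tag{8}$$
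This is trivial if $B=0$, so assume $B>0$.

The oscillations of $f$ on the bins sum to at most $2B$. Hence the mean of $W$ given $(R,R',\nu)$ is within $2BK/V\le2v/d$ of $K(1-\eta)(U^Rf-Uf)$. By Lemma 2(i) and (5), the last quantity has expected absolute value at most $C_h\kappa(KA+v)$.

For the variance, let $\chi$ be the maximum of $f^2/B^2$ on each bin. Along the sorted order, $f^2$ first decreases and then increases. So $U\chi\le Uf^2/B^2+2/V$. By (6), the expected conditional variance of $W$ is at most $C_h\kappa v^2$.

Thus $\mathbb E|W|\le C_h(\kappa KA+\sqrt\kappa\,v)$ for large $d$. Markov's inequality gives (8).

**Step 3: the null sum is spread out.** For $B>0$ we claim that
$$\mathbb E\,Q(X^0,\lambda\mid R,R')\le C\eta^{1/3}+C_h\kappa^{1/8}.\tag{9}$$

*Case 1: $KA\le\kappa^{-5/8}v$.* Here $\lambda\le2\kappa^{1/8}v$. With probability at least $1-2\eta$, at least $K/2$ pairs are core pairs. Condition on the types of the pairs and on the minority samples. Applying (F3) to the remaining samples at scale $\max\{\lambda,B\}$ bounds the concentration by $C\max\{\lambda,B\}/v$. This proves (9) in this case.

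*Case 2: $KA>\kappa^{-5/8}v$.* Here $\lambda\le2\kappa^{3/4}KA$, and $A>B/K\ge2^he^{-4^J}B$ by (5). Put
$$Z=K(1-\eta)Uf+K\eta\,\nu(f^{R'}).$$
By Lemmas 2(ii) and 3, with probability at least $1-C_h\kappa$ over $R'$,
$$Q\big(Z,\ 10^{-6}2^{-h-1}\eta\sqrt\kappa\,KA\ \big|\ R,R'\big)\le C\kappa^{1/4}.\tag{10}$$
The variable $H=\sum_{k\text{ core}}(g-f)(s_k^0)$ is independent of $\nu$ given $(R,R')$. So (10) also holds for $Z+H$.

Since $\mathbb E\nu^{R'}=U$, the probability that some minority sample has $|g|>B$ is at most $\eta\Lambda=\eta^{1/3}$. Outside this event,
$$X^0=Z+H+\xi,\qquad\xi=\sum_kf(s_k^0)-Z.$$
Given $(R,R',\nu)$, the variable $\xi$ is a centered sum of independent terms, and so $\mathbb E\xi^2\le v^2$. Thus $\Pr[|\xi|>\kappa^{9/16}KA]\le\kappa^{1/8}$. For small $\kappa$, the quantity $\lambda+\kappa^{9/16}KA$ is below the scale in (10). This proves (9).

**Step 4: comparing signs.** On each bin, let $g^\uparrow$ be the maximum of $g$ on that bin. Let $g^\downarrow$ be the maximum on the preceding bin, or $\min g$ for the first bin. Define $X^\uparrow,X^\downarrow$ from $X^0$ by using these functions on the core samples.

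Under $U$, the laws of $g^\uparrow$ and $g^\downarrow$ are within $1/V$ in total variation. So the conditional laws of $X^\uparrow$ and $X^\downarrow$ are within $K/V\le1/d$. Moreover, $X^\downarrow\le X^0\le X^\uparrow$, and outside $\mathcal E$,
$$X^\downarrow+W\le X\le X^\uparrow+W.$$
If also $|W|\le\lambda$, then both $X$ and $X^0$ lie in $[X^\downarrow-\lambda,X^\uparrow+\lambda]$.

Condition on $(R,R')$ and fix any $\theta$. The probability that $\operatorname{sgn}(\cdot-\theta)$ is not constant on this interval is at most
$$\begin{aligned}
&\mathbb E\big[\operatorname{sgn}(X^\uparrow+\lambda-\theta)-\operatorname{sgn}(X^\downarrow-\lambda-\theta)\big]\\
&\quad\le\mathbb E\big[\operatorname{sgn}(X^\downarrow+\lambda-\theta)-\operatorname{sgn}(X^\uparrow-\lambda-\theta)\big]+4/d\\
&\quad\le\mathbb E\big[\operatorname{sgn}(X^0+\lambda-\theta)-\operatorname{sgn}(X^0-\lambda-\theta)\big]+4/d.
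\end{aligned}$$
The last expectation is zero if $B=0$, and is at most $2Q(X^0,\lambda\mid R,R')$ otherwise. These bounds are uniform in $\theta$.

Combining (7)–(9) and summing over the $r$ functions gives
$$\mathbb E\Delta\le r\big(C\eta^{1/3}+C_{h,\eta}\kappa^{1/8}+4/d\big).$$
Our order of choices makes this at most $\delta$. ∎

### A.5 Derivation Details of Theorem 2

**The tasks.** Let $\nu_+,\nu_-$ be independent copies of (4), independent of the restrictions below. In both parts,
$$\mathcal D_y=(1-\eta)U^{R_y}+\eta\,\nu_y^{R'_y}.$$

For (a), let $t$ be a large constant and $h=t+2$. Draw distinct coordinates $i_1,\dots,i_h$ and signs $\sigma_1,\dots,\sigma_h$ uniformly, and write $z_l=\sigma_lx_{i_l}$. Define
$$\begin{aligned}
R_y&:\quad z_1=y,\quad z_2=-y,\quad z_{t+1}=1,\quad z_{t+2}=-1,\\
R'_y&:\quad z_1=\dots=z_t=1,\quad z_{t+1}=z_{t+2}=y.
\end{aligned}$$
Each of these is marginally a random restriction. Every point of class $y$ satisfies
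$$z_1-z_2+z_{t+1}+z_{t+2}=2y.$$
So the task is separable with margin $d^{-1/2}$. Take $d=\lfloor\gamma^{-2}\rfloor$.

For (b), let $h=\lceil\log_2(2/\varepsilon)\rceil$. Let $R_+,R_-$ be independent random restrictions of size $h$, and let $R'_\pm$ be empty. This is a population. Let $u_y\in\{0,\pm1\}^d$ list the values assigned by $R_y$.

Except with probability $h^2/d$, the two restrictions use disjoint coordinates. Then $(u_+-u_-)/\sqrt{2h}$ gives margin at least $\sqrt{2/(hd)}$ to every core point that violates the other class's restriction. With $d=\lfloor2/(h\gamma^2)\rfloor$, we obtain
$$\mathrm{err}_\gamma\le\eta+2^{-h}+h^2/d.\tag{11}$$

**Eliminating the intercept.** Draw independent uniform labels $y_1,\dots,y_n$ and core queries $x_l\sim U^{R_{y_l}}$. Put $G_y(x)=\sum_{s\in S_y}g_y(x,s)$. Define a pattern $\Pi$ as follows.

- In (a), $\Pi$ lists the signs of all pairwise differences of the numbers $G_+(x_l)+G_-(x_l)$.
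- In (b), $\Pi$ lists the signs of all minors of the $n\times3$ matrix with rows $(1,G_+(x_l),G_-(x_l))$.

The pattern has at most $r=(n+3)^3$ entries. It determines the set of prediction vectors attainable by varying $b$ in (a). By (F4), it determines those attainable by varying $a_\pm,b$ in (b). By Sauer's lemma, this set has at most $(n+1)^3$ elements.

Let $\mathrm{Acc}(\mathbf y,\Pi)$ be the largest fraction of the labels matched by a vector in this set. The classifier's coefficients do not depend on the queries, so its accuracy on core queries is at most $\mathbb E\,\mathrm{Acc}$. Hence
$$\mathrm R\ge1-\eta-\mathbb E\,\mathrm{Acc}.\tag{12}$$

**Passing to null support sets.** Take $\eta,\kappa$ from Proposition 1 for $h,r$ and a value $\delta$ chosen below. Replace $S_+$ by its null version, and then do the same for $S_-$.

For each replacement, condition on the restrictions, the labels, the queries and the other support set. Every affected entry of $\Pi$ is then a threshold test on a sum over the set being replaced.

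- In (a), the summed functions depend only on the queries. The other support set enters through the thresholds, over which $\Delta$ takes a supremum.
- In (b), a minor is linear in each column. The summed functions depend on the queries and the other support set.

So each replacement changes the law of $(\mathbf y,\Pi)$ by at most the expectation of the corresponding $\Delta$.

Given all other variables, the queries have density at most $2^{hn}$ with respect to $U^{\otimes n}$. At the cost of this factor, we may compute the expectation with independent uniform queries. In both parts, the summed functions are then independent of the restrictions of the class being replaced, so Proposition 1 applies. The two replacements change $\mathbb E\,\mathrm{Acc}$ by at most $2^{hn+1}\delta$.

**The null pattern is nearly independent of the labels.** In (a), condition on $\mathbf y$, on $R'_\pm$, and on $i_{t+1},i_{t+2}$. The null support sets are then independent of the queries. The pair $(i_1,i_2)$ is uniform among ordered pairs of the $t$ coordinates on which $R'_+$ and $R'_-$ agree.

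Compare the law of the queries with that of $n$ independent uniform points of $\{z_{t+1}=1,z_{t+2}=-1\}$. The latter does not depend on $\mathbf y$. The likelihood ratio is an average, over pairs, of terms with mean one and maximum $4^n$. Terms for disjoint pairs are independent, and two random pairs intersect with probability at most $4/t$. So the $\chi^2$-divergence is at most $4^{n+1}/t$, and the total variation distance is at most $\zeta=2^n/\sqrt t$.

In (b), the null support sets are independent of the labels and queries. Compare the queries with $U^{\otimes n}$ in the same way. The terms are bounded by $2^{hn}$, and two independent copies of $(R_+,R_-)$ share a coordinate with probability at most $4h^2/d$. This gives $\zeta=h2^{hn/2}/\sqrt d$.

When $\mathbf y$ is independent of $\Pi$, Hoeffding's maximal inequality gives $\mathbb E\,\mathrm{Acc}\le\frac12+\sqrt{3\log(n+1)/(2n)}$. With (12), for all $K\le e^{cd}$,
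$$\mathrm R\ge\frac12-\sqrt{\frac{3\log(n+1)}{2n}}-\zeta-2^{hn+1}\delta-\eta.$$
Choose $n$, then $t$ in part (a), then $\delta=\varepsilon2^{-hn-3}$, and finally $\gamma_0$, so that each subtracted term is at most $\varepsilon/4$ and (11) is at most $\varepsilon$. Since $d\ge c_\varepsilon\gamma^{-2}$, the theorem follows. ∎

### A.6 Derivation Details of Theorem 3

Draw independent standard Gaussian vectors $u_1,\dots,u_m$, and let $H(x)=(\operatorname{sign}\langle u_i,x\rangle)_{i\le m}$. Let $\psi(x)$ be the standard basis vector of $\mathbb R^{2^m}$ indexed by $H(x)$.

Suppose that $\|w\|=1$ and $y\langle w,x\rangle\ge\gamma$. The independent signs $yH_i(w)H_i(x)$ have mean $\frac2\pi\arcsin(y\langle w,x\rangle)\ge2\gamma/\pi$ [17]. By Hoeffding's inequality,
$$\Pr_H\big[y\langle H(w),H(x)\rangle\le0\big]\le e^{-2m\gamma^2/\pi^2}\le\varepsilon/2.$$
So, on average over $H$ and the task, the best classifier that depends only on $H(x)$ has error at most $\mathrm{err}_\gamma+\varepsilon/2$. Fix an $H$ for which this holds on average over tasks.

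Let $P_y(e)$ be the probability of cell $e$ under $\mathcal D_y$. The prototype $p_y$ lists the empirical frequencies of the cells. The rule $\operatorname{sign}\langle\psi(x),p_+-p_-\rangle$ loses $\frac12|P_+(e)-P_-(e)|$ on a cell where it chooses the wrong sign. This loss is at most half the estimation error of $P_+(e)-P_-(e)$. The expected excess error is therefore at most
$$\frac12\sum_e\sqrt{\frac{P_+(e)+P_-(e)}K}\le\sqrt{\frac{2^m}{2K}}\le\frac\varepsilon2.\qquad∎$$

### A.7 Theorem 2 for $N$-way Classification

**Theorem 4.** *Fix $N\ge2$ and $\varepsilon\in(0,1/2)$. There is $c>0$ such that, for all small $\gamma$, some population with $\mathrm{err}_\gamma\le\varepsilon$ has the following property. On $N$ independent classes, every rule*
$$\arg\max_y\Big(a_y\sum_{s\in S_y}g_y(x,s)+b_y\Big),$$
*with coefficients as in Section 3.3 and ties going to the lowest index, has risk at least $1-1/N-\varepsilon$ for all $K\le\exp(c/\gamma^2)$.*

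*Proof.* Follow part (b) of A.5 with labels uniform on $N$ classes. Let $\Pi$ list the signs of the minors for every pair of classes, so that $r\le N^2(n+3)^3$. Pairwise comparisons determine the prediction. Thus $\Pi$ determines a set of at most $(n+1)^{3N^2}$ vectors that contains every attainable prediction vector.

Replacing the $N$ support sets one at a time costs $N2^{hn}\delta$. The second-moment bound gives $\zeta\le Nh2^{hn/2}/\sqrt d$. Hoeffding's maximal inequality then yields
$$\mathrm R\ge1-\frac1N-N\sqrt{\frac{3\log(n+1)}{2n}}-\zeta-N2^{hn}\delta-\eta.$$
Choose $n$ large, then $\delta$ small, then $\gamma$ small. ∎
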